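# Cycle Decoding: A Square-Root Law for Entropy-Bounded Text Generation with a One-Sided Noisy Judge

Claude

*Autonomous unpublished manuscript*

## Abstract

Top-H decoding limits the entropy of each next-token distribution to a fraction $\alpha$ of the model's, in the expectation that the text will then be coherent. We study what it costs to guarantee both properties for a whole text of length $T$. The decoder knows the model $P$, and an unknown set of mass at most $\varepsilon<1/3$ is incoherent. A judge rejects every incoherent text, and rejects each coherent text independently with probability $\sigma$. Its verdicts are drawn once and then stay fixed.

Suppose that $P$ has linear entropy and the equipartition property, and that $e^{-o(T)}\le\sigma\le1/2$. Then best-of-$N$, like every decoder that picks its candidates in advance, needs $\exp((1-\alpha)H(P)-o(T))$ judge calls. We present **cycle decoding**, which needs only the **square root** of this number. It turns the judge's false rejections into a random map on groups of texts, so that independent runs meet on the same cycles. No decoder has a smaller exponent, and cycle decoding also has the smallest worst-case divergence from $P$, to first order.

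Finally, we treat judges of polynomial size. For every model, every polynomial-call decoder and every polynomial bound on the size of tests, there is a polynomial-size judge that rejects mass at most $\varepsilon$ and under which these tests cannot tell the decoder's accepted output from rejection sampling with polynomially many proposals.

## 1 Introduction

Truncated sampling gives up diversity in order to gain coherence. Top-H decoding [1] makes this exchange explicit. It looks for a truncation $q$ of the next-token distribution $p$ that is close to $p$ and satisfies $H(q)\le\alpha H(p)$. Its authors point to the absence of a theory for this exchange, and they leave open guarantees that hold across distributions.

Coherence, however, is a property of a finished text. It is assessed afterwards, in [1] by a language model acting as a judge. A truncation that removes a constant fraction of the entropy can keep an exponentially small share of the mass, and all of that share may be incoherent even if the model is almost always right. A decoder that guarantees coherence must therefore check its candidates. But replacing rejected candidates at random puts the entropy back. We ask how many checks are needed to have both properties.

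**Our Contributions.** We answer this question for judges with one-sided random errors. In the first two items below, the model and the error rate satisfy the assumptions in the abstract. The underlying bounds, Theorems 1 and 2, are non-asymptotic and do not assume equipartition.

1. We introduce **cycle decoding**. It meets the entropy budget $\alpha H(P)$ and is coherent with probability at least $1-1/T$, using
$$\exp\big(\tfrac12(1-\alpha)H(P)+o(T)\big)$$
calls. This is quadratically fewer than any form of best-of-$N$ or reranking needs.

2. We show that this exponent is optimal among all decoders. Cycle decoding also solves the minimum-divergence problem of [1] for whole texts, to first order and in the worst case over incoherent sets.

3. We prove a barrier for **small judges**. Given any family of candidate truncation sets, a union of few of them prevents a decoder from concentrating on any member of the family. Against such a judge, a polynomial-call decoder is indistinguishable from a mild reweighting of the model. A version without a judge measures coherence by the model's own likelihood.

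The paper is theoretical. For an error-free judge our lower bound still holds, but we do not know whether it is tight.

## 2 Related Work

### 2.1 Token-Level and Sequence-Level Sampling Strategies

Nucleus sampling [2], $\eta$-sampling [3] and top-H [1] act on one next-token distribution at a time. Power-SMC [4] uses particles to sharpen the distribution of whole sequences, and Sima et al. [5] choose temperatures online under one budget for the whole horizon. These methods are designed for objectives defined by the model. Here the decoder must also avoid an unknown set of texts, and every random choice it makes can contribute to its entropy.

### 2.2 Search with Low Output Entropy

The closest results concern pseudodeterministic search. Goldwasser, Impagliazzo, Pitassi and Santhanam [6] consider an $N$-bit string with at least $N/2$ ones. They prove that returning the same one on most runs takes $\Omega(\sqrt N)$ queries. Quantum algorithms attain this bound [6, 7]. Grossman and Liu [8] study low-entropy output for logarithmic space. Cycle decoding reaches the square root classically and across entropy budgets. It needs a one-sided random perturbation of the input, in the spirit of smoothed analysis [9], and a budget that allows polylogarithmically many outputs.

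Several ingredients are borrowed. Walking to a cycle of a random map is Pollard's idea [10]. Benjamini, Schramm and Wilson [11] use cycles to compute a function of uniform bits while rarely reading any given bit. Our comparison of independent runs also comes from their lower bound. Topological arguments were used for lower bounds on list replicability in [12, 13]. The last step of Corollary 2 is the minimax proof of the dense model theorem [14].

## 3 Motivational Case Study

Let $P$ be uniform on $n$ texts, of which a fraction $\varepsilon$ is incoherent. Applied to whole texts, the top-H rule keeps about $n^\alpha$ of them. The retained mass is $\Gamma\approx n^{\alpha-1}$. For large $n$ this is below $\varepsilon$, so every retained text may be incoherent. Sampling until the judge accepts has the opposite defect: it is coherent, but it keeps almost all the entropy.

A natural repair splits the texts into $n^\alpha$ ordered groups, picks a group at random, and returns its first accepted text. This meets the budget. However, if the incoherent texts come first in each group, it costs about $\varepsilon/\Gamma$ calls.

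*Must a decoder pay the reciprocal of the retained mass?*

If the judge occasionally rejects a coherent text, about $\Gamma^{-1/2}$ calls suffice. The false rejections are randomness that all runs of the decoder share. They cannot simply be read from a fixed place and used as a seed, because the texts in that place may all be incoherent. Different runs have to find the same coherent region without agreeing on it beforehand. The birthday paradox lets them do so.

## 4 Theoretical Foundation for Entropy-Bounded Decoding of Whole Texts

### 4.1 Formulation of the Problem

Logarithms are natural unless marked. Let $P$ be a distribution on $\mathcal X=\mathcal V^T$. List the texts as $x_1,x_2,\dots$, with probabilities $p_1\ge p_2\ge\cdots$. For $\rho\in(0,1)$, the **nucleus size** is
$$N_\rho=\min\{n:\ p_1+\dots+p_n>\rho\}.$$
Every set of fewer than $N_\rho$ texts has mass at most $\rho$.

An unknown set $B\subseteq\mathcal X$ with $P(B)\le\varepsilon$ is *incoherent*. The judge rejects a random set $Z$. This set contains $B$, and contains each other text independently with probability $\sigma$. It is drawn once and shared by all runs.

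A *decoder* is any randomized algorithm that knows $P,\varepsilon,\sigma$, makes at most $q$ calls to the judge, and outputs a text. We require the output to be among the texts submitted, which costs at most one extra call. Write $Q_Z$ for its output distribution given $Z$. A decoder is *non-adaptive* if it selects all its calls before seeing a verdict. Best-of-$N$ and reranking are non-adaptive, whatever their proposal distribution.

**Definition 1.** For $h\ge0$ and $\delta\in(0,1)$, a decoder is *$(h,\delta)$-reliable* if, for every $B$ with $P(B)\le\varepsilon$,
$$\mathbb E_Z\,H(Q_Z)\le h\qquad\text{and}\qquad \mathbb E_Z\,Q_Z(B)\le\delta .$$

The top-H budget is $h=\alpha H(P)$. We measure closeness to the model by $\mathrm{KL}(Q_Z\|P)$. For a truncation of mass $\Gamma$ this equals $\log(1/\Gamma)$, so it orders truncations exactly as the objective of [1] does.

### 4.2 Lower Bounds on the Number of Calls

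**Theorem 1.** *For every model $P$ and every $\sigma\in[0,1/2]$, an $(h,\delta)$-reliable decoder satisfies*
$$q^2\ \ge\ (1-\delta)\,N_\varepsilon\,e^{-h/(1-\delta)}.$$
*If it is non-adaptive, then $q\ge N_\varepsilon\,e^{-h/(1-\delta)}$.*

*Proof.* See Appendix A.2. ∎

The two bounds differ quadratically. The next section shows that an adaptive decoder can gain the whole difference.

## 5 Cycle Decoding Method

Let $\varepsilon<1/3$ and $\sigma\in(0,1/2]$. Put
$$N=N_{3\varepsilon},\qquad \ell=\Big\lceil\log\frac{10N^2}{\sigma\delta}\Big\rceil,\qquad \theta=\Big\lceil\frac{60\ell^2}{\sigma}\Big\rceil,\qquad w=64\theta,\qquad G=\Big\lfloor\frac{e^h}{2\ell^2}\Big\rfloor .$$
Let $K$ be the least nonnegative integer with $2^KGw\ge N$.

**Cells and blocks.** Pad $x_1,\dots,x_N$ to length $2^KGw$ with dummy entries, which count as incoherent and rejected. Cut the list into consecutive *cells* of $w$ entries. A cell is *live* if the judge accepts at least $\theta$ of its entries. At *level* $k\in\{0,\dots,K\}$, the first $2^kG$ cells are divided into $G$ consecutive *blocks* of $2^k$ cells.

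**Successors.** We use a fixed function
$$g:\ \{\text{subsets of }\{1,\dots,w\}\}\to\{0,\dots,2^K-1\}^{16\ell},$$
supplied by Lemma 3. It does not depend on $B$ or $Z$. For a live cell $v$, apply $g$ to the set of accepted positions in $v$. Reduced modulo $2^k$, the resulting numbers name $16\ell$ cells of the level-$k$ block of $v$. The *successor* of $v$ at level $k$ is the first live cell named. It is undefined if none is live.

**Algorithm 1: Cycle decoding**

1. Repeat the following trial at most $128\ell^2$ times.
   1. Choose a uniform level $k$, and a uniform cell $v$ among the first $2^kG$ cells.
   2. If $v$ is live, follow successors from $v$ for at most $\lceil\sqrt{2^{k+1}\ell}\,\rceil$ steps. Stop if a successor is undefined.
   3. If a cell repeats, the trial *succeeds*. Return the first accepted text in the earliest cell of the resulting cycle, in list order.
2. If no trial succeeds, return $x_1$.

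Given $Z$, the successor maps are fixed, and a successful trial's output depends only on the cycle it reaches. A random map on $2^k$ points has about $k$ cycles, and a walk reaches one in about $2^{k/2}$ steps. The proof shows that this behavior survives every choice of incoherent set.

**Theorem 2.** *Let $P$ be any model, $\varepsilon\in(0,1/3)$, $\sigma\in(0,1/2]$ and $\delta\in(0,1)$. Suppose that*
$$2\ell^2\ \le\ e^h\ \le\ \sigma N_\varepsilon/4000 .$$
*Then cycle decoding is $(h,\delta)$-reliable and makes*
$$O\Big(\ell^{6}\sqrt{N_{3\varepsilon}\,e^{-h}/\sigma}\Big)$$
*calls. More precisely, for every $B$ with $P(B)\le\varepsilon$:*

1. *all outputs lie in $\{x_1,\dots,x_N\}$, and $\mathbb E_Z|\mathrm{supp}\,Q_Z|\le e^h$;*
2. *some trial succeeds with probability at least $1-\delta$;*
3. *for every $Z$, each text is returned by a successful trial with probability at most $512\,\ell^4e^{-h}$.*

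*Proof.* See Appendix A.3. ∎

The third property says that the decoder spreads its output over nearly as many texts as the budget allows.

**Optimality Guarantee.** Fix $\mathcal V$ and let $T\to\infty$. Call a sequence of models *regular* if $H(P)=\Theta(T)$ and $-\log P(X)=H(P)+o(T)$ in probability for $X\sim P$. By the Shannon–McMillan theorem, every stationary ergodic source with positive entropy rate is regular.

**Corollary 1 (square-root law).** *Let the models be regular. Fix $\alpha\in(0,1)$ and $\varepsilon\in(0,1/3)$, and let $e^{-o(T)}\le\sigma\le1/2$. Among $(\alpha H(P),1/T)$-reliable decoders:*

1. *the least number of calls is $\exp\big(\tfrac12(1-\alpha)H(P)+o(T)\big)$;*
2. *non-adaptive decoders need at least $\exp\big((1-\alpha)H(P)-o(T)\big)$ calls;*
3. *the best possible value of $\max_B\mathbb E_Z\,\mathrm{KL}(Q_Z\|P)$, with any number of calls, is $(1-\alpha)H(P)+o(T)$.*

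*Cycle decoding attains the first and third bounds simultaneously.*

*Proof.* See Appendix A.4. ∎

## 6 Decoding Against Small Judges

The incoherent sets behind Theorem 1 can need exponentially long descriptions. Some growth in their size is unavoidable. Suppose the judge is one of $2^M$ known sets, each of mass at most $1/2$. By a union bound, some list of $M+1$ samples from $P$ contains an accepted text for every one of them. Scanning that list gives zero entropy.

We now show that a judge only polynomially larger than the decoder's budget already prevents any concentration that can be *recognized*. In this section $\sigma=0$, so $Z=B$.

### 6.1 Concentration on a Family of Truncation Sets

**Theorem 3.** *Let $\mathcal F$ be a nonempty family of subsets of $\mathcal X$, and let $\delta\in(0,1)$. Put*
$$r=\big\lceil\delta^{-1}\lceil\log_2(16|\mathcal F|)\rceil\big\rceil,\qquad m=32\,q^2r^2 .$$
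*For every decoder with $q$ calls there is a union $Z$ of at most $m$ members of $\mathcal F$ such that*
$$Q_Z(S\setminus Z)\le\delta\qquad\text{for every }S\in\mathcal F .$$

*Proof.* See Appendix A.5. ∎

If every member has mass at most $\varepsilon/m$, then $P(Z)\le\varepsilon$. Under this judge, the decoder's accepted output is concentrated on no truncation set in the family. The sets may overlap, there may be exponentially many of them, and the decoder may choose among them after consulting the judge.

### 6.2 Indistinguishability from Rejection Sampling

A distribution $\mu$ with $\mu\le\kappa P$ pointwise is the output of rejection sampling from $P$ with $\kappa$ expected proposals, for a suitable acceptance rule. It satisfies $\mathrm{KL}(\mu\|P)\le\log\kappa$.

**Corollary 2.** *Let $P$ be any model, let $\mathcal T$ be a nonempty family of subsets of $\mathcal X$ ("tests"), and let $\varepsilon,\delta\in(0,1)$. For every decoder with $q$ calls there are a number*
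$$m=O\big(q^2\delta^{-6}\log^2(2|\mathcal X|)\log^2(2|\mathcal T|)\big),$$
*a judge $Z$ with $P(Z)\le\varepsilon$, and a distribution $\mu\le(m/\varepsilon)P$ such that*
$$\big|Q_Z(D\setminus Z)-Q_Z(\mathcal X\setminus Z)\,\mu(D)\big|\le3\delta\qquad\text{for every }D\in\mathcal T .$$
*The judge is an OR of at most $m$ threshold gates, each applied to $\lceil\delta^{-2}\log(2|\mathcal X|)\rceil$ tests or their complements.*

*Proof.* See Appendix A.6. ∎

Take $\mathcal T$ to be all circuits of a given polynomial size, and let $q$, $1/\varepsilon$ and $1/\delta$ be polynomial in $T$. Then the judge has polynomial size, and $\mu$ is within $O(\log T)$ nats of the model.

### 6.3 Likelihood as the Measure of Coherence

For one token, top-H gives both $H(q)\le\alpha H(p)$ and $\mathbb E_q[-\log p]\le H(p)$. The second inequality holds because it keeps the most likely tokens. Consider the same two requirements for whole texts. There is now no judge, and the decoder sees the model only through calls that return exact next-token distributions. Its entropy is certified by the cross-entropy of an external scoring model.

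**Corollary 3.** *Fix $\alpha,\beta\in(0,1)$ and $|\mathcal V|\ge2$. Let $\mathcal R$ be a finite nonempty family of autoregressive scoring models, with $\log|\mathcal R|$ polynomial in $T$. For every decoder making polynomially many model calls there is a model $P$ with the following properties. Its next-token distributions are computable from polynomially many calls to members of $\mathcal R$. Its entropy is $(\beta+o(1))T\log|\mathcal V|$. The decoder's output distribution $Q$ on $P$ satisfies*
$$\min_{R\in\mathcal R}\mathbb E_Q[-\log R]\le\alpha H(P)\quad\Longrightarrow\quad \mathbb E_Q[-\log P]\ge(1-\alpha-o(1))\,T\log|\mathcal V| .$$

*Proof.* See Appendix A.7. ∎

For $\beta<1-\alpha$, a certified entropy reduction therefore forces a lower average log-likelihood than plain sampling. This covers decoders with lookahead, backtracking or particles.

## 7 Conclusions

We studied the top-H constraint on whole texts, together with a guarantee of coherence. For regular models and a judge with one-sided random errors, removing $\Delta=(1-\alpha)H(P)$ nats costs $e^{\Delta/2+o(T)}$ calls. Cycle decoding attains this cost and the optimal worst-case divergence, whereas best-of-$N$ needs $e^{\Delta-o(T)}$ calls. With polynomially many calls, even a polynomial-size judge can leave a decoder looking like rejection sampling.

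## References

[1] E. Baghaei Potraghloo, S. Azizi, S. Kundu, M. Pedram. Top-H decoding: Adapting the creativity and coherence with bounded entropy in text generation. NeurIPS 2025. arXiv:2509.02510.

[2] A. Holtzman, J. Buys, L. Du, M. Forbes, Y. Choi. The curious case of neural text degeneration. ICLR 2020.

[3] J. Hewitt, C. Manning, P. Liang. Truncation sampling as language model desmoothing. Findings of EMNLP 2022.

[4] S. Azizi, E. Baghaei Potraghloo, M. Ahmadi, S. Kundu, M. Pedram. Power-SMC: Low-latency sequence-level power sampling for training-free LLM reasoning. arXiv:2602.10273.

[5] J. Sima, N. Papagiannis, A. Grama, W. Szpankowski. Information-theoretic foundations of online temperature sampling. arXiv:2610.15043.

[6] S. Goldwasser, R. Impagliazzo, T. Pitassi, R. Santhanam. On the pseudo-deterministic query complexity of NP search problems. CCC 2021.

[7] H. Aaronson, T. Gur, J. Li. Pseudo-deterministic quantum algorithms. arXiv:2602.17647.

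[8] O. Grossman, Y. P. Liu. Reproducibility and pseudo-determinism in log-space. arXiv:1803.04025.

[9] D. Spielman, S.-H. Teng. Smoothed analysis of algorithms. Journal of the ACM, 2004.

[10] J. M. Pollard. A Monte Carlo method for factorization. BIT, 1975.

[11] I. Benjamini, O. Schramm, D. B. Wilson. Balanced Boolean functions that can be evaluated so that every input bit is unlikely to be read. STOC 2005.

[12] Z. Chase, S. Moran, A. Yehudayoff. Stability and replicability in learning. FOCS 2023.

[13] P. Dixon, A. Pavan, J. Vander Woude, N. V. Vinodchandran. List and certificate complexities in replicable learning. NeurIPS 2023.

[14] O. Reingold, L. Trevisan, M. Tulsiani, S. Vadhan. Dense subsets of pseudorandom sets. FOCS 2008.

## Appendix A: Proofs of Theorems

### A.1 Two Lemmas on Adaptive Procedures

**Lemma 1 (fixed point).** *Let $\pi:[0,1]^n\to[0,1]^n$ be continuous and let $\eta>0$. There is a point $y$ such that, for every $i$,*
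$$y_i<1\ \Rightarrow\ \pi_i(y)\le\eta,\qquad y_i>0\ \Rightarrow\ \pi_i(y)\ge\eta .$$

*Proof.* Apply Brouwer's theorem to the map $y_i\mapsto\min\{1,\max\{0,y_i+\pi_i(y)-\eta\}\}$. At a fixed point, $\pi_i>\eta$ forces $y_i=1$, and $\pi_i<\eta$ forces $y_i=0$. ∎

**Lemma 2 (decoupling).** *Let a randomized procedure adaptively inspect independent variables $\omega=(\omega_i)$. Consider $r$ "shared" runs on one common $\omega$, and $r$ "separate" runs on independent copies $\omega^1,\dots,\omega^r$. Within each experiment the runs use independent coins. The experiments can be coupled so that all transcripts agree, unless two separate runs inspect a common index and see different values.*

*Proof.* Give the $a$-th runs of the two experiments the same coins. Execute the shared runs in order and generate $\omega$ lazily. When run $a$ inspects an index $i$ that has not yet been revealed, set $\omega_i=\omega^a_i$. This value is independent of all coins and of everything revealed so far, so the shared experiment has the correct law.

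Suppose no two separate runs disagree at a common index. We argue by induction over runs and steps. At a new index, shared run $a$ sees $\omega_i^a$. At an index first revealed by run $b\le a$, it sees $\omega_i^b$. By induction, separate runs $a$ and $b$ both inspect $i$, so $\omega_i^b=\omega_i^a$. ∎

### A.2 Proof of Theorem 1

**Non-adaptive decoders.** We may assume $q\le N_\varepsilon$. Let $\pi_x$ be the probability that $x$ is submitted, which does not depend on $Z$. Put $B=\{x:\pi_x>q/N_\varepsilon\}$. Since $\sum_x\pi_x\le q$, we have $|B|<N_\varepsilon$, and so $P(B)\le\varepsilon$. Every $x\notin B$ has $Q_Z(x)\le q/N_\varepsilon$. Hence $h\ge(1-\delta)\log(N_\varepsilon/q)$.

**General decoders.** Fix $\eta>q/N_\varepsilon$. For $y\in[0,1]^{\mathcal X}$, put each text $x$ in $B$ independently with probability $y_x$, and then draw $Z$. Let $\omega_x$ record whether $x$ is incoherent, falsely rejected or accepted. These variables are independent.

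Let $\pi_x(y)$ be the probability that a run submits $x$. It is a polynomial in $y$, so we may take $y$ from Lemma 1. At most $q/\eta<N_\varepsilon$ coordinates of $y$ are positive. Thus $P(B)\le\varepsilon$ almost surely.

Let $Y,Y'$ be the outputs of two shared runs, and use the coupling of Lemma 2. Suppose $Y=Y'\notin B$. Then either the separate runs disagree at a common text, or they both submit a common text that is coherent. In both cases they submit a common $x$ with $y_x<1$. The separate runs are independent, so
$$\mathbb E\big[\mathbf 1_{Y\notin B}\,Q_Z(Y)\big]=\Pr[Y=Y'\notin B]\le\sum_{x:\,y_x<1}\pi_x^2\le q\eta .$$

Let $c=\Pr[Y\notin B]\ge1-\delta$. By reliability and Jensen's inequality,
$$h\ \ge\ \mathbb E\Big[\mathbf 1_{Y\notin B}\log\frac1{Q_Z(Y)}\Big]\ \ge\ c\log\frac{c}{q\eta}.$$
Therefore $q\eta\ge ce^{-h/c}\ge(1-\delta)e^{-h/(1-\delta)}$. Let $\eta$ decrease to $q/N_\varepsilon$. ∎

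### A.3 Proof of Theorem 2

Put $\xi=e^{-\ell}\le\sigma\delta/(10N^2)$, and note that $\ell\ge3$. The hypotheses give
$$\frac{e^h}{4\ell^2}\le G\le\frac{e^h}{2\ell^2},\qquad Gw\le\frac{3840\,e^h}{\sigma}<N_\varepsilon\le N .$$
Hence $2^KGw<2N$. In particular there are at most $N$ cells, and at most $\ell$ levels.

For $A\subseteq\{1,\dots,w\}$ and an integer $a$, call the pair $(A,a)$ *rich* if $a\ge\theta$ and $|A|-a\ge\sigma\theta/2$.

**Lemma 3 (one hash for all incoherent sets).** *There is a function $g$ such that, for every rich pair $(A,a)$, the image under $g$ of a uniform $a$-element subset of $A$ is within total variation distance $\xi$ of uniform.*

*Proof.* The range has size $W=2^{16K\ell}\le N^{16\ell}\le e^{8\ell^2}$. For a rich pair, the number of subsets is
$$F=\binom{|A|}{a}\ge2^{\min(a,|A|-a)}\ge2^{30\ell^2}.$$
Choose all values of $g$ independently and uniformly. Fix a rich pair and a point of the range. By Hoeffding's inequality, the fraction of subsets mapped to that point differs from $1/W$ by more than $\xi/W$ with probability at most
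$$2\exp(-2F\xi^2/W^2)\le2\exp(-2e^{3\ell^2}).$$
There are at most $2^w(w+1)W$ such events. Since $w\le7680\,\ell^2e^\ell$ and $\ell\ge3$, we have
$$\log\big(2\cdot2^w(w+1)W\big)\le 2w+8\ell^2<2e^{3\ell^2}.$$
So some $g$ avoids all of them. ∎

**Lemma 4 (a good level).** *If $P(B)\le\varepsilon$, there is a level $k^*$ such that at least a quarter of the entries in the first $2^{k^*}G$ cells are coherent.*

*Proof.* Put $n_0=Gw$ and $b_n=|B\cap\{x_1,\dots,x_n\}|$. Suppose that $b_n\ge n/2$ for all $n_0\le n\le N$. Then $b_n\ge\max(0,n-n_0)/2$ for all $n\le N$. Summation by parts gives
$$P(B)\ \ge\ \sum_{n<N}(p_n-p_{n+1})b_n+p_Nb_N\ \ge\ \frac12\sum_{n_0<n\le N}p_n\ >\ \frac{3\varepsilon-\varepsilon}2,$$
where the last step uses $n_0<N_\varepsilon$. This contradicts $P(B)\le\varepsilon$.

So some $n\in[n_0,N]$ has $b_n<n/2$. Let $k^*$ be least with $2^{k^*}n_0\ge n$. Then $k^*\le K$ and $2^{k^*}n_0\le2n$. ∎

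Fix $B$ for the rest of the proof.

**Step 1: replacing the hashes by uniform lists.** Let cell $v$ contain $u_v$ coherent entries, of which $a_v$ are accepted. By the Chernoff bound, each of the following holds for a given cell except with probability $e^{-\sigma\theta/8}\le\xi$:

- (i) if $u_v\ge\theta$, then $u_v-a_v\ge\sigma\theta/2$;
- (ii) if $u_v\ge4\theta$, then $a_v\ge\theta$.

Condition on all the counts $a_v$. They determine which cells are live. Given the counts, the accepted sets of different cells are independent, and each is a uniform $a_v$-element subset of the cell's coherent positions. If (i) holds everywhere, every live cell gives a rich pair.

By Lemma 3, we can therefore couple the lists of the live cells with *ideal* lists that are independent, uniform, and independent of the counts. Let $E$ be the event that (i) and (ii) hold everywhere and that the real and ideal lists agree at all live cells. Then $\Pr[E^c]\le3N\xi$.

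Under the ideal lists, and given the counts, the successors in a block are independent. Each is uniform on the live cells of the block, conditional on being defined.

**Step 2: the entropy.** Consider a block with $\lambda$ live cells. Under the ideal lists, its expected number of cycles is at most
$$\sum_{j=1}^{\lambda}\frac{\lambda(\lambda-1)\cdots(\lambda-j+1)}{j\,\lambda^j}\ \le\ 1+\log N\ \le\ \ell .$$
This bound holds for every block, however few of its cells are live.

There are at most $G\ell$ blocks over all levels. The total number of real cycles is always at most $\sum_k2^kG\le2N$. Every output other than $x_1$ is determined by a cycle. Hence
$$\mathbb E_Z|\mathrm{supp}\,Q_Z|\le1+G\ell^2+2N\cdot3N\xi\le2G\ell^2\le e^h .$$
Dummy entries are never returned, so property 1 holds. Jensen's inequality gives $\mathbb E_ZH(Q_Z)\le h$.

**Step 3: success.** Call a block at level $k^*$ *good* if at least $1/8$ of its entries are coherent. By Lemma 4 and averaging, at least $1/8$ of the blocks at that level are good. In a good block, at least $1/16$ of the cells have $u_v\ge w/16=4\theta$. If (ii) holds, these cells are live.

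Condition on counts satisfying (ii), and use the ideal lists. A live cell in a good block has no successor with probability at most $(15/16)^{16\ell}\le\xi$. Put $\tau=\lceil\sqrt{2^{k^*+1}\ell}\,\rceil$. The walk from a given live cell makes $\tau$ steps without a repeat with probability at most
$$\prod_{j=1}^{\tau}\max\Big(0,\,1-\frac j{2^{k^*}}\Big)\le\exp\Big(-\frac{\tau^2}{2^{k^*+1}}\Big)\le\xi .$$

Take a union bound over the cells and add $\Pr[E^c]$. Except with probability $5N\xi\le\delta/2$ over $Z$, every trial at level $k^*$ that starts at a live cell of a good block succeeds, and such cells make up at least $1/128$ of that level. For such $Z$, the trials are independent and each succeeds with probability at least $1/(128\ell)$. They all fail with probability at most $e^{-\ell}\le\delta/2$.

This proves property 2. A successful trial returns an accepted text, which is coherent. Together with Step 2, this shows that the decoder is reliable.

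**Step 4: spread.** Given its level, a trial can return $x$ only if it starts in the block containing $x$. This has probability at most $1/G$. Summing over the trials gives $128\ell^2/G\le512\,\ell^4e^{-h}$, which is property 3.

**Step 5: calls.** Each step of a walk reads at most $16\ell$ cells of $w$ entries. The total number of calls is therefore
$$O\big(\ell^2\cdot\sqrt{2^K\ell}\cdot\ell w\big).$$
Substituting $2^K<2N/(Gw)\le8\ell^2Ne^{-h}/w$ and $w=O(\ell^2/\sigma)$ gives $O\big(\ell^{11/2}\sqrt{Ne^{-h}/\sigma}\big)$. ∎

### A.4 Proof of Corollary 1

Write $H=H(P)$ and $h=\alpha H$. By regularity, there is a typical set of mass $1-o(1)$ whose members all have probability $e^{-H+o(T)}$.

Fix $\rho\in(0,1)$. The texts of rank at most $N_\rho$ have mass above $\rho$, and those of rank at least $N_\rho$ have mass at least $1-\rho$. Both groups meet the typical set, so $-\log p_{N_\rho}=H+o(T)$. Moreover, $N_\rho\,p_{N_\rho}\le1$, and the first group contains typical mass at least $\rho-o(1)$. Hence $\log N_\rho=H+o(T)$.

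We have $\ell=O(T)$, so the hypotheses of Theorem 2 hold for large $T$. Also $h/(1-1/T)=h+O(1)$. Claims 1 and 2 now follow from Theorems 1 and 2.

For claim 3, use the identity $\mathrm{KL}(Q\|P)=\mathbb E_Q[-\log P]-H(Q)$. Let $B$ consist of the first $N_\varepsilon-1$ texts. Every reliable decoder then has expected divergence at least
$$(1-1/T)(-\log p_{N_\varepsilon})-h=(1-\alpha)H-o(T).$$

For cycle decoding and any $B$, every output has $-\log P\le-\log p_{N_{3\varepsilon}}=H+o(T)$. By properties 2 and 3, $\mathbb E_ZQ_Z(x_1)=o(1)$, and every other text has probability at most $512\,\ell^4e^{-h}$. So $\mathbb E_ZH(Q_Z)\ge h-o(T)$, which gives the matching upper bound. ∎

### A.5 Proof of Theorem 3

Write $\mathcal F=\{S_1,\dots,S_n\}$. Put $j=\lceil\log_2(16n)\rceil$, so that $r=\lceil j/\delta\rceil$, and let $\eta=1/(16r^2q)$.

**Step 1: a random union.** For $y\in[0,1]^n$, draw independent bits $\omega_i$ with means $y_i$, and let $Z=\bigcup_{\omega_i=1}S_i$. Answer a call on $x$ by inspecting the bits of the sets that contain $x$, in increasing order of index, and stopping at the first 1. A run may inspect many zeros, but it inspects at most $q$ ones.

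Let $\pi_i(y)$ be the probability that a run inspects bit $i$. It is a polynomial in $y$. The decision to inspect a bit for the first time is made before its value is seen. So a run finds a 1 at $i$ with probability $\pi_iy_i$, and a 0 with probability $\pi_i(1-y_i)$. Taking $y$ from Lemma 1, we obtain
$$\sum_i\pi_iy_i\le q,\qquad \pi_i(1-y_i)\le\eta,\qquad \sum_iy_i\le q/\eta=m/2. \tag{1}$$

**Step 2: separate runs.** If a run's output is accepted and lies in $S_i$, then the run found a 0 at $i$. By (1), this has probability at most $\eta$.

Let $C$ be the event that some $S_i$ contains the accepted outputs of at least $j$ among $r$ runs. For separate runs,
$$\Pr[C]\le n\binom rj\eta^j\le n\,16^{-j}\le\frac1{16}.$$

**Step 3: shared runs.** By (1), two given separate runs disagree at a common index with probability at most
$$\sum_i2\,\pi_iy_i\cdot\pi_i(1-y_i)\le2q\eta .$$
The event $C$ is determined by the transcripts. By Lemma 2, for shared runs we have
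$$\Pr[C]\le\frac1{16}+r(r-1)q\eta\le\frac18 .$$

**Step 4: choosing the judge.** Call $\omega$ *bad* if $Q_Z(S_i\setminus Z)>\delta$ for some $i$. Given a bad $\omega$, the number of shared runs with output in that set is binomial with mean at least $j$. A binomial variable is at least the integer part of its mean with probability at least $1/2$. So $\Pr[C\mid\omega]\ge1/2$, and hence $\Pr[\omega\text{ is bad}]\le1/4$.

By (1) and Markov's inequality, $\omega$ has more than $m$ ones with probability at most $1/2$. Some $\omega$ therefore has at most $m$ ones and is not bad. ∎

### A.6 Proof of Corollary 2

Let $s=\lceil\delta^{-2}\log(2|\mathcal X|)\rceil$. Let $\Phi$ be the set of averages of $s$ indicators of tests or their complements. By Hoeffding's inequality and a union bound over $\mathcal X$, every convex combination of these indicators is uniformly within $\delta$ of a member of $\Phi$.

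Let $m$ be the number in Theorem 3 for a family of size $(2|\mathcal T|)^s$. It has the stated order. Put $\kappa=m/\varepsilon$. For $\phi\in\Phi$, let $t_\phi$ be the largest value of $\phi$ with $P(\phi\ge t_\phi)\ge1/\kappa$. Then $S_\phi=\{\phi>t_\phi\}$ has mass below $1/\kappa$. Apply Theorem 3 to the sets $S_\phi$. The resulting judge has the stated form and satisfies $P(Z)\le\varepsilon$.

Let $\nu$ be the restriction of $Q_Z$ to $\mathcal X\setminus Z$, and let $c$ be its total mass. The distribution $\mu_\phi=P(\,\cdot\mid\phi\ge t_\phi)$ is at most $\kappa P$, and
$$\int\phi\,d\nu\ \le\ c\,t_\phi+\nu(S_\phi)\ \le\ c\int\phi\,d\mu_\phi+\delta .$$
So for every convex combination $f$ of the indicators, some distribution $\mu\le\kappa P$ has $\int f\,d\nu-c\int f\,d\mu\le3\delta$. By the minimax theorem, one such $\mu$ works for all $f$. Applying this to a test and to its complement gives the two-sided bound. ∎

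### A.7 Proof of Corollary 3

Put $n=\lfloor\beta T\rfloor$ and $\Lambda=\log|\mathcal V|$. For $Z\subseteq\mathcal V^n$, define a model $P_Z$ as follows. Its first $n$ tokens, the *opening*, are uniform. If the opening lies in $Z$, the remaining tokens are uniform too. Otherwise they all equal one fixed token.

Each model call can be answered with at most one call to the judge $Z$. So the decoder, with its output cut to the opening, is a decoder on $\mathcal V^n$ with polynomially many calls. Let $m$ be the number in Theorem 3 for this decoder, for $\delta=1/T$, and for a family of size $|\mathcal R|$. Then $m$ is polynomial in $T$.

For $R\in\mathcal R$, let $R(u)$ denote the probability of the opening $u$, and put
$$S_R=\{u\in\mathcal V^n:\ R(u)>mT\,e^{-n\Lambda}\}.$$
Each $S_R$ has density below $1/(mT)$. Theorem 3 gives a union $Z$ of at most $m$ of these sets, so $Z$ has density at most $1/T$. Take $P=P_Z$. It is computable as claimed, and $n\Lambda\le H(P)\le(n+1)\Lambda$.

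Let $c$ be the probability that the decoder's opening avoids $Z$. For every $R$, the opening avoids $S_R$ with probability at least $c-1/T$. For large $T$ this gives
$$\mathbb E_Q[-\log R]\ge(c-1/T)\big(n\Lambda-\log(mT)\big).$$
If the left side is at most $\alpha H(P)$, then $c\le\alpha+o(1)$. Every text whose opening lies in $Z$ has probability $e^{-T\Lambda}$. Hence
$$\mathbb E_Q[-\log P]\ge(1-c)T\Lambda\ge(1-\alpha-o(1))T\Lambda .\qquad∎$$

## Appendix B: Limitations

Cycle decoding needs independent false rejections, no false acceptances, and verdicts that stay fixed. We do not determine the optimal exponent for $\sigma=0$. We count only judge calls. The algorithm uses the ranked nucleus and a hash function obtained by the probabilistic method, and its cost is still exponential in the entropy removed.

Reliability is a worst-case requirement, so the incoherent set may depend on the decoder. If a seed is drawn independently of that set and left out of the entropy, rejection sampling with that seed already succeeds with high probability. Finally, the tests and scoring models of Section 6 cannot call the judge, and the judge may be larger than they are.
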